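\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Rm}{R_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\hat u}
\newcommand{\hv}{\hat v}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\allowdisplaybreaks

\title{Connectivity Replaces Coverage in\\ Offline Reinforcement Learning with Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

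\begin{document}
\maketitle

\begin{abstract}
We study offline Reinforcement Learning (RL) in MDPs with unknown low-rank structure, when the behavior policy may never take the actions that matter. Regard its occupancy measure as an electrical network on the states and actions. We show that if the latent factors contain some independent randomness and no single vertex is a bottleneck, then every policy can be evaluated and an optimal policy can be learned, with no asymptotic bias. The inverse visitation count of tabular RL is replaced by an effective resistance. Our main tool is a matrix completion theorem. For any rank, any fixed sampling pattern without a bottleneck, and Gaussian noise, each entry can be estimated with squared error proportional to the effective resistance between its row and its column. No spectral gap or dense submatrix is needed. The error is optimal at every entry, and the admissible noise level is optimal, up to factors polynomial in a nondegeneracy parameter and in the logarithm of the dimension. For contextual bandits we obtain the minimax rate of offline policy optimization for every behavior policy without a bottleneck. The results are statistical: we do not give a polynomial-time algorithm.
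\end{abstract}

\section{Introduction}

Offline RL seeks good decisions from logs produced by another policy. Its standard guarantees divide by the probability that this behavior policy visits a state-action pair~\cite{jin,rashidinejad}. When the action space is large, the behavior policy tries only a few actions in each state, and most of these probabilities are zero.

Low-rank structure offers a way to fill in the missing pairs, and its benefits are well documented when the learner chooses which pairs to sample~\cite{shah,sam,stojanovic}. Xi, Yu and Chen~\cite{xi} brought it to the offline setting. They bound the evaluation error by an operator-norm discrepancy between the behavior and target distributions, which is finite without coverage. This term does not shrink as data accumulate, their optimization guarantee is confined to policies near the behavior policy, and they leave lower bounds open. Jedra et al.~\cite{jedra} remove the bias for contextual bandits, but require every pair to have positive probability.

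The obstacle lies in matrix completion under a general sampling pattern. Available guarantees require the pattern to be spectrally close to rank one~\cite{bhojanapalli,foucart} or to contain dense submatrices~\cite{agarwal,xi2}. Rigidity theory treats general patterns but gives qualitative, noiseless conclusions~\cite{singer,garamvolgyi}. Chen, Xi and Yu~\cite{chen} ask for the optimal error at each entry under an arbitrary pattern. For additive matrices $M_{ij}=x_i+y_j$ they prove that it is given by effective resistance. For rank one they give bounds that match when the pattern is dense or suitably structured. They do not treat general rank.

In this paper, we show that effective resistance is the answer at every rank, provided that the factors are independent and nondegenerate and the pattern has no bottleneck vertex. Write $R(s,a)$ for the resistance in the network of sample counts, $\Rm$ for the largest resistance, and $\nu$ for the noise level. We estimate every entry with error $\widetilde O(\nu\sqrt{R(s,a)})$ as soon as $\nu^2\Rm\le1/\widetilde O(1)$ (Theorem~\ref{thm:entry}). Neither the error nor the threshold can be improved (Theorem~\ref{thm:lower}). For RL, this gives evaluation and optimization guarantees against \emph{all} policies (Theorems~\ref{thm:eval} and~\ref{thm:opt}). For instance, if the behavior policy tries polylogarithmically many random actions per state, then $\widetilde O(H^5(S+A)/\epsilon^2)$ trajectories suffice to learn an $\epsilon$-optimal policy.

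Two difficulties are absent from the additive model. The first is global: a distant low-rank matrix might fit the observations equally well. We exclude this with a rigidity inequality, a discrete analogue of the one of Friesecke, James and M\"uller~\cite{fjm}. The second is bias. A nonlinear estimator makes second-order errors at every vertex, and these can add up along long paths. We remove them by adding \emph{imaginary} noise to the data. The estimator then evolves as a holomorphic function of a complex Brownian motion, so it is a martingale, and its quadratic variation is bounded by a resistance.

Several ingredients are borrowed. Imaginary noise was used for debiasing by Stefanski~\cite{stefanski}. Certifying a critical point through its residual is familiar from synchronization~\cite{bandeira}, and our certificate is modeled on Wente's inequality~\cite{wente}. The accumulation of errors on graphs without a spectral gap was studied for synchronization on grids in~\cite{abbe}. Our lower bounds use the voltage perturbations of~\cite{chen}, and our optimization step is the pessimistic value iteration of~\cite{jin}.

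\section{Problem Setup}

\subsection{MDP with Random Low-Rank Structure}

The MDP has $S$ states $\cS$, $A$ actions $\cA$, horizon $H$, mean rewards $r_t\in[0,1]^{S\times A}$, transition kernels $P_t$, and a known initial distribution $\mu_1$. A policy $\pi$ has value $J^\pi$ and state-action occupancy measures $d_t^\pi$.

\begin{assum}[Low rank]\label{a:rank}
For each $t$ there are vectors $u_{t,s},v_{t,a},m_t(s'|s)\in\R^d$ such that
\[
r_t(s,a)=u_{t,s}^\top v_{t,a},\qquad P_t(s'|s,a)=m_t(s'|s)^\top v_{t,a}.
\]
\end{assum}

\begin{assum}[Random factors]\label{a:random}
The vectors $m_t(s'|s)$ are deterministic. The vectors $u_{t,s}$ and $v_{t,a}$ are independent, and each such vector $z$ satisfies $\sigma\le|z|^2\le1$ and $\E zz^\top\succeq\sigma I$, where $\sigma>0$.
\end{assum}

Assumption~\ref{a:rank} is the shared-factor model of~\cite{sam}. For example, each action may be an unknown mixture of $d$ latent actions with arbitrary dynamics. The other form in~\cite{sam,xi}, where $P_t$ shares the state factor, is handled by exchanging states and actions in~\eqref{eq:weights} and in the penalty below.

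Assumption~\ref{a:random} is a smoothed-analysis assumption, and it forces $d\le1/\sigma$. The factors may have different, unknown and even discrete distributions. In particular they may be small perturbations of an adversarial instance, and the behavior policy may depend on that instance. The learner knows $d$ and $\sigma$.

\subsection{Offline Dataset}

We observe $K$ independent trajectories of a Markov policy $\pi^\beta$, which is unknown and is fixed before the factors are drawn. Write $\rho_t=d_t^{\pi^\beta}$. Each observed reward carries independent $\mathcal N(0,\nu^2)$ noise with known $\nu\in[0,1]$. The case $\nu=0$ is the observation model of~\cite{xi}. In the \emph{infinite-sample} setting we are instead given $\rho_t$, together with $r_t$ and $P_t$ on its support.

\subsection{Notation and Effective Resistance}

Let $N=S+A$, fix $\delta\le1/10$, and put
\[
\Lambda=\sigma^{-1}\log(NH/\delta).
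\]
We write $f\lesssim g$, or $f=\widetilde O(g)$, if $f\le\Lambda^Cg$ for an absolute constant $C$. We fix sufficiently large absolute constants $C_0\ll C_1\ll C_2$ and set $\eps=\Lambda^{-C_0}$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and a bar is complex conjugation. Transposition does not conjugate.

A \emph{network} is a matrix $n\in[0,\infty)^{S\times A}$ whose support is a connected bipartite graph on $\cS\sqcup\cA$. For vertices $x,y$, let $n_x=\sum_yn(x,y)$ and $p(y|x)=n(x,y)/n_x$. Let $\langle Z,Z'\rangle_n=\sum_{s,a}n(s,a)Z(s,a)Z'(s,a)$ and $\|Z\|_n^2=\langle Z,\bar Z\rangle_n$. For a scalar, vector or matrix function $\phi$ on the vertices, put $\nabla\phi(s,a)=\phi_s-\phi_a$ and
\[
[\phi]_x=\sum_yp(y|x)\phi_y,\qquad
\D(\phi)=\sum_{s,a}n(s,a)|\phi_s-\phi_a|^2,\qquad
\D_x(\phi)=\sum_yn(x,y)\,|\phi_y-[\phi]_x|^2 .
\]

\begin{defn}[Effective resistance]
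Let $R(x,y)=\max\{|\phi_x-\phi_y|^2:\D(\phi)\le1\}$ and $\Rm=\max_{x,y}R(x,y)$.
\end{defn}

We have $1/n_s\le R(s,a)\le1/n(s,a)$, and $R(s,a)$ is finite even if $n(s,a)=0$. When $n$ is a probability distribution, $2R(x,y)$ is the commute time of the random walk with kernel $p$.

\begin{defn}[Robust network]
A network is \emph{$\alpha$-robust} if $p(y|x)\le\alpha$ and $\D_x(\phi)\le\alpha\D(\phi)$ for all $x,y,\phi$.
\end{defn}

Robustness says that no vertex is a bottleneck. It implies that deleting one vertex raises the remaining resistances by a factor of at most $1/(1-\alpha)$. It can be checked by $N$ eigenvalue computations, and it does not require expansion.

Connectivity alone cannot suffice when $d\ge2$. Suppose a set of states separates the network and their factors lie in a hyperplane. On one side, replace $(u_s,v_a)$ by $(Gu_s,G^{-\top}v_a)$, where $G\ne I$ fixes that hyperplane pointwise. No observed reward changes, but in general the rewards across the cut do. This happens for all factors if there is a cut vertex. It also happens on dense expanders if the factors are adversarial. So some assumption on the network and some assumption on the factors are both needed.

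\section{Algorithm}

We first describe the matrix estimation step, dropping the index $t$. Let $M=UV^\top$ be the reward matrix, where $U$ and $V$ have rows $u_s^\top$ and $v_a^\top$. Suppose entry $(s,a)$ has been observed $n(s,a)$ times. For each observed entry, draw an independent standard Gaussian $g_{sa}$ and set
\[
Y(s,a)=(\text{sample mean at }(s,a))+\mathrm i\,\nu g_{sa}/\sqrt{n(s,a)}.
\]
For complex factors $\hU\in\CC^{S\times d}$ and $\hV\in\CC^{A\times d}$, let $\Omega(s,a)=n(s,a)(Y(s,a)-\hu_s^\top\hv_a)$. Define a bilinear form on $\CC^d$-valued vertex functions by
\[
B(\phi,\psi)=\sum_{s,a}\Omega(s,a)\,(\phi_s^\top\hu_s)(\psi_a^\top\hv_a).
\]
A pair of factors is \emph{admissible} if all its rows have norm in $[\sqrt\sigma/2,2]$. It is \emph{certified} if, in addition, the imaginary part of each row has norm at most $\eps$ and
\begin{equation}\label{eq:cert}
|B(\phi,\psi)|\le\eps\sqrt{\D(\phi)\D(\psi)}\qquad\text{for all }\phi,\psi .
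\end{equation}
Taking $\phi$ or $\psi$ constant shows that~\eqref{eq:cert} contains the normal equations
\begin{equation}\label{eq:normal}
\hU^\top\Omega=0,\qquad\Omega\hV=0 .
\end{equation}
The subroutine returns any certified pair, together with the regression weights
\begin{equation}\label{eq:weights}
c_{sa}(b)=p(b|s)\,\hv_a^\top\Big(\sum_{b'}p(b'|s)\hv_{b'}\hv_{b'}^\top\Big)^{-1}\hv_b .
\end{equation}
These weights express action $a$ as a combination of the actions $b$ tried at $s$. If a step is undefined, the output is arbitrary. Algorithm~\ref{alg} uses the subroutine in a backward recursion.

\begin{algorithm}[ht]
\caption{Offline RL with Resistance Penalties}\label{alg}
Split the trajectories into $H$ batches of size $\lfloor K/H\rfloor$, and set $f_{H+1}=0$.\\
\For{$t=H,\dots,1$}{
From step $t$ of batch $t$, compute the counts $n$, their resistances $R$, a certified pair, and the weights~\eqref{eq:weights}.\\
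Let $\hat f(s,b)$ be the average of $f_{t+1}$ over the observed successors of $(s,b)$.\\
$\widehat G_t(s,a)\gets\operatorname{Re}\big(\hu_s^\top\hv_a+\sum_bc_{sa}(b)\hat f(s,b)\big)$ and $b_t(s,a)\gets\Lambda^{C_1}H\big(\nu\sqrt{R(s,a)}+n_s^{-1/2}\big)$.\\
\emph{To evaluate $\pi^\theta$:} clip $\widehat G_t$ to $[0,H-t+1]$ to get $\widehat Q_t$, and set $f_t(s)=\sum_a\pi_t^\theta(a|s)\widehat Q_t(s,a)$.\\
\emph{To optimize:} clip $\widehat G_t-b_t$ to $[0,H-t+1]$ to get $\widehat Q_t$, set $f_t(s)=\max_a\widehat Q_t(s,a)$, and let $\hat\pi_t$ be greedy.
}
Output $\widehat J=\sum_s\mu_1(s)f_1(s)$, or the policy $\hat\pi$.
\end{algorithm}

\section{Analysis}

In Theorems~\ref{thm:inf} and~\ref{thm:entry}, the network $n$ is deterministic and the rows of $U$ and $V$ satisfy Assumption~\ref{a:random}.

\subsection{Infinite-sample setting}

Our first result bounds the error of any candidate at an unobserved entry by its error on the observed ones. The proof is in Appendix~\ref{app:inf}.

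\begin{thm}[Infinite samples]\label{thm:inf}
Let $n$ be $\eps$-robust. With probability at least $1-\delta$, for every admissible $(U',V')$ the matrix $M'=U'V'^\top$ satisfies
\[
|M'(s,a)-M(s,a)|^2\lesssim R(s,a)\,\|M'-M\|_n^2\qquad\text{for all }s,a .
\]
Moreover, with probability at least $1-\delta$, if every $\rho_t$ is $\eps$-robust then the infinite-sample data determine all of $r_t$ and $P_t$, and hence the value of every policy.
\end{thm}

\subsection{Finite-sample setting}

For a least-squares fit, $\|M'-M\|_n^2$ is of order $\nu^2N$, so a direct use of Theorem~\ref{thm:inf} loses a factor $N$. The next theorem removes this loss. Its proof is in Appendix~\ref{app:entry}.

\begin{thm}[Entrywise error]\label{thm:entry}
Let the counts $n$ form an $\eps$-robust network with $\nu^2\Rm\le\Lambda^{-C_1}$. With probability at least $1-\delta$, a certified pair exists, all certified pairs give the same matrix and the same weights, and for all $s,a,b$,
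\begin{gather}
|\hu_s^\top\hv_a-M(s,a)|\lesssim\nu\sqrt{R(s,a)},\label{eq:entry}\\
\Big|\sum_{b'}c_{sa}(b')v_{b'}-v_a\Big|\lesssim\nu\sqrt{R(s,a)},\qquad|c_{sa}(b)|\lesssim p(b|s).\label{eq:feature}
\end{gather}
\end{thm}

The theorem allows $\nu=1$, one observation per observed entry, and only $\widetilde O(1)$ observed entries per row and column.

We now return to the MDP. Let $R_t$ denote resistance in the network $\rho_t$, and let $\rho_t(s)$ be the state marginal. Our replacement for coverage is the condition
\begin{equation}\label{eq:conn}
\text{for every }t,\quad\rho_t\text{ is an }(\eps/4)\text{-robust network and }K\ge\Lambda^{C_2}H\max_{x,y}R_t(x,y).
\end{equation}
It does not involve the target policy. Define
\[
\Err(\pi)=\sqrt{\frac{H^3}K}\,\sum_{t=1}^H\E_{(s,a)\sim d_t^\pi}\Big[\nu\sqrt{R_t(s,a)}+\frac1{\sqrt{\rho_t(s)}}\Big].
\]

\begin{thm}[Finite samples]\label{thm:eval}
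Fix any target policy $\pi^\theta$. With probability at least $1-\delta$, if~\eqref{eq:conn} holds then $|\widehat J-J^{\pi^\theta}|\lesssim\Err(\pi^\theta)$.
\end{thm}

The proof is in Appendix~\ref{app:rl}. The tabular bound of the same form has $1/\rho_t(s,a)$ in place of $R_t(s,a)$. When rewards are noiseless, $\Err(\pi)$ depends only on the states that $\pi$ visits. In that case, once~\eqref{eq:conn} holds, there is no further price for actions that the behavior policy avoids.

\subsection{Examples}

In both examples $S=A$, and we assume that each state marginal $\rho_t(\cdot)$ is within a constant factor of uniform. The constant $C$ is absolute and sufficiently large. The proofs are in Appendix~\ref{app:ex}.

\subsubsection{A Few Random Actions per State}

Suppose that at each state and step, $\pi^\beta$ is uniform on an independently drawn set of $m$ actions.

\begin{corollary}\label{cor:random}
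If $m\ge\Lambda^C$ and $K\ge\Lambda^CHS$, then with probability at least $1-\delta$, condition~\eqref{eq:conn} holds and $\Err(\pi)\lesssim\sqrt{H^5S/K}$ for every $\pi$.
\end{corollary}

This is the main example of~\cite{xi}. There the target policy is also random, and the bound retains a term of order $H^2\sqrt{d/m}$ as $K\to\infty$.

\subsubsection{Local Exploration}

Identify both $\cS$ and $\cA$ with a cycle of length $S$. Suppose $\pi^\beta(\cdot|s)$ is uniform on the actions within distance $m\le S/8$ of $s$.

\begin{corollary}\label{cor:band}
If $m\ge\Lambda^C$, then $\rho_t$ is $(\eps/4)$-robust and $R_t(s,a)=\Theta\big(S+S\operatorname{dist}(s,a)/m^2\big)$.
\end{corollary}

For $m=\sqrt S$ the spectral gap is only of order $1/S$, yet $\widetilde O(H^5S/\epsilon^2)$ trajectories evaluate any policy to accuracy $\epsilon$. This includes the policy that always plays the action opposite to the current state.

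\section{Unconstrained Off-policy Improvement}

Because Theorem~\ref{thm:entry} controls every entry, we can optimize over all policies. The proof of the next theorem is in Appendix~\ref{app:rl}.

\begin{thm}[Policy optimization]\label{thm:opt}
With probability at least $1-\delta$, if~\eqref{eq:conn} holds then $J^\pi-J^{\hat\pi}\lesssim\Err(\pi)$ for all policies $\pi$ simultaneously. In particular, for $\epsilon\le1$, a behavior policy with $(\eps/4)$-robust occupancy measures yields an $\epsilon$-optimal policy from $\widetilde O\big(H^5\max_{t,x,y}R_t(x,y)/\epsilon^2\big)$ trajectories.
\end{thm}

Resistance is also necessary, for each individual behavior policy. The proof is in Appendix~\ref{app:lower}.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $H=1$ and $\nu>0$, and let $\rho=\rho_1$ be any network, with resistances $R$. Put $R_\cA=\max_{a,a'}R(a,a')$. There is an absolute $c>0$ for which the following hold.
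\begin{enumerate}
\item[(a)] Fix $(s,a)$ and any reward matrix $r$ with entries in $[0,1/2]$. There are two matrices, obtained by multiplying the rows and columns of $r$ by numbers in $[0.9,1.2]$ that do not depend on $r$, such that every estimator of entry $(s,a)$ has expected error at least $c\,r(s,a)\min\{1,\nu\sqrt{R(s,a)/K}\}$ on one of them.
\item[(b)] Let $2\le d\le A/2$. For every algorithm there is a distribution satisfying Assumption~\ref{a:random} with $\sigma=1/(100d)$ under which
\[
\E\big[\max_\pi J^\pi-J^{\hat\pi}\big]\ge\frac c{\sqrt d}\Big(\min\Big\{1,\nu\sqrt{\frac{R_\cA}K}\Big\}+\sum_s\mu_1(s)\min\Big\{1,\frac\nu{\sqrt{K\mu_1(s)}}\Big\}\Big).
\]
\end{enumerate}
\end{thm}

Part (a) holds with the same proof for fixed counts $n$ in place of $K\rho$. It therefore matches~\eqref{eq:entry} at each entry that is bounded away from zero. It also shows that such an entry cannot be estimated accurately once $\nu^2R(s,a)\ge1$.

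Next, $|\phi_s-[\phi]_s|^2\le\D(\phi)/\mu_1(s)$ gives $\sqrt{R(s,a)}\le\mu_1(s)^{-1/2}+\sqrt{R_\cA}$. Combining Theorem~\ref{thm:opt}, at $\delta=1/K$, with part (b) gives the following.

\begin{corollary}[Contextual bandits]
Let $H=\nu=1$, $2\le d\le A/2$ and $\sigma=1/(100d)$. For every behavior policy and sample size satisfying~\eqref{eq:conn}, the minimax expected suboptimality is
\[
\Big(\sqrt{R_\cA}+\sum_s\sqrt{\mu_1(s)}\Big)\Big/\sqrt K
\]
up to factors polynomial in $d$ and $\log(NK)$.
\end{corollary}

\section{Conclusion}

For MDPs with random low-rank structure, the behavior policy need not cover the target. It suffices that it connect the states and actions without a bottleneck, and effective resistance then measures the cost of extrapolation. Our assumptions on the MDP are stronger than those of~\cite{xi}, and several questions remain. A certificate can be checked by an eigenvalue computation, but we do not know how to find one in polynomial time. The bias correction needs Gaussian reward noise of known variance. Finally, the exponents of $\Lambda$ in our proofs are large, and we have not optimized the dependence on $H$.

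\appendix
\section{Proofs}

In Appendices~\ref{app:inf}--\ref{app:entry}, the exponents hidden in $\lesssim$ do not depend on $C_0,C_1,C_2$. Hence any fixed positive power of $\eps$ dominates them once $C_0$ is large. Replacing $\delta$ by $\delta/(10H)$ changes $\Lambda$ by a constant factor, so we take union bounds over $O(H)$ events without comment. We use the following tools, in which $\varsigma$ denotes independent random signs.

\begin{itemize}
\item[(T1)] \cite[Theorem 5.1.1]{tropp} Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\ell$. If $\E X\succeq\mu I$, then $X\succeq\mu I/2$ except with probability $ke^{-\mu/(8\ell)}$. If $\E X\preceq\mu I$, then $X\preceq2\mu I$ except with probability $ke^{-\mu/(3\ell)}$.
\item[(T2)] \cite[Theorem 4.1.1]{tropp} For symmetric $k\times k$ matrices, $\E\|\sum_a\varsigma_aX_a\|\le(2\|\sum_aX_a^2\|\log2k)^{1/2}$.
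\item[(T3)] \cite{maurer} If $f_a$ is real, $G_a$ is vector valued and $|f_a(w)-f_a(w')|\le|G_a(w)-G_a(w')|$, then $\E\sup_w\sum_a\varsigma_af_a(w)\le\sqrt2\,\E\sup_w\sum_{a,j}\varsigma_{aj}G_a(w)_j$.
\item[(T4)] \cite[Theorem 3.26]{wainwright} Let $Z=\sup_w\sum_af_{w,a}(v_a)$ with independent $v_a$, where $f_{w,a}$ ranges in an interval of length $\ell_{w,a}$ and $\sup_w\sum_a\ell_{w,a}^2\le\ell^2$. Then $\Pr(Z\ge\E Z+x)\le e^{-x^2/(4\ell^2)}$.
\item[(T5)] Let $\zeta^k$ be independent complex Brownian motions with standard real and imaginary parts. Let $dX=\sum_kX_k\,d\zeta^k$ be a $j\times j$ matrix martingale started at $0$, with $\|\sum_kX_kX_k^*\|\le v$ and $\|\sum_kX_k^*X_k\|\le v$ at all times. Then $\Pr(\sup_{t\le1}\|X(t)\|\ge x)\le2je^{-x^2/(4v)}$.
\end{itemize}
The last bound is also standard. For Hermitian matrices, $\frac{d^2}{dy^2}\tr e^{X+yG}|_{y=0}\le\tr(e^XG^2)$. So if $X'$ is the Hermitian dilation of $X$, It\^o's formula shows that $e^{-\lambda^2vt}\tr e^{\lambda X'(t)}$ is a supermartingale. Apply the maximal inequality with $\lambda=x/(2v)$.

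\subsection{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

Call a complex pair $(\widetilde U,\widetilde V)$ \emph{near} if each of its rows is within $\eps$ of the corresponding row of $(U,V)$. A \emph{field} is a map from the vertices to $\CC^{d\times d}$. Put $\Sigma_a=\sum_sp(s|a)u_su_s^\top$ and $\Sigma_s=\sum_ap(a|s)v_av_a^\top$. The following lemma says that two factorizations that nearly agree on the network differ by a slowly varying change of basis.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $n$ be $\eps$-robust. With probability at least $1-\delta$, we have $\Sigma_x\succeq\sigma I/2$ for every vertex $x$, and the following hold for every near pair $(\widetilde U,\widetilde V)$.
\begin{enumerate}
\item[(a)] For every admissible $(U',V')$ there is a field $\Xi$ with
\[
u_s'=\Xi_s\tilde u_s,\qquad\tilde v_a=\Xi_a^\top v_a',\qquad\D(\Xi)\lesssim\|U'V'^\top-\widetilde U\widetilde V^\top\|_n^2 .
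\]
The same holds with states and actions exchanged.
\item[(b)] For every $(\dot U,\dot V)$ there is a field $\Gamma$, linear in $(\dot U,\dot V)$, with
\[
\dot u_s=\Gamma_s\tilde u_s,\qquad\dot v_a=-\Gamma_a^\top\tilde v_a,\qquad\D(\Gamma)\lesssim\|\dot U\widetilde V^\top+\widetilde U\dot V^\top\|_n^2 .
\]
\end{enumerate}
\end{lem}

Apply (a) with $(\widetilde U,\widetilde V)=(U,V)$. Then $(M'-M)(s,a)=v_a'^\top(\Xi_s-\Xi_a)u_s$, and $|\Xi_s-\Xi_a|^2\le R(s,a)\D(\Xi)$. This proves the inequality in Theorem~\ref{thm:inf}.

For the second claim, $\rho_t$ depends only on factors from steps before $t$, so the lemma applies conditionally with $n=\rho_t$. Any admissible pair that fits $r_t$ on the support of $\rho_t$ has a constant field $\Xi$. It therefore recovers $r_t$, and it recovers $V$ up to a change of basis. The weights~\eqref{eq:weights} are invariant under a change of basis, so $\sum_bc_{sa}(b)v_b=v_a$. Hence $P_t(\cdot|s,a)=\sum_bc_{sa}(b)P_t(\cdot|s,b)$, and the right side is known. \qed

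\subsection{Proof of Lemma~\ref{lem:rigid}}

We must control all alternatives $U'$ at once, and a direct union bound is too expensive. Step 2 shows that the part of $U'$ that enters nonlinearly has a short description.

\paragraph{Step 1: local regressions.}
By (T1), with high probability over $U$ we have $\Sigma_a\succeq\sigma I/2$ for all $a$, and
\begin{equation}\label{eq:chernoff}
\sum_{s,a}n(s,a)\,|u_s^\top(\xi_a-[\xi]_s)|^2\ge\frac\sigma2\sum_s\D_s(\xi)\qquad\text{for all }\xi:\cA\to\R^d .
\end{equation}
Indeed, the summands of $\Sigma_a$ have norm at most $\eps$. In~\eqref{eq:chernoff}, the terms indexed by $s$ are independent quadratic forms in $\xi$ modulo constants. Each has mean at least $\sigma\D_s(\xi)$ and is at most $\D_s(\xi)$. Robustness, applied to the extension $\xi_s=[\xi]_s$, gives $\D_s(\xi)\le\eps\sum_{s'}\D_{s'}(\xi)$. We fix such a $U$ from now on.

For a complex matrix $W$ with rows $w_s^\top$, $s\in\cS$, and any number of columns, define
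\[
\Xi_a(W)=\sum_sp(s|a)\,w_su_s^\top\Sigma_a^{-1},\qquad
\Xi_s(W)=[\Xi]_s+\frac{(w_s-[\Xi]_su_s)u_s^\top}{|u_s|^2},
\]
\[
G_a(W)=\sum_sn(s,a)(w_s-\Xi_au_s)(w_s-\Xi_au_s)^*,\qquad e_a=\tr G_a,\qquad\cE=\sum_ae_a .
\]
Thus $\Xi_a$ is the least-squares coefficient of $w_s$ on $u_s$ among the neighbors of $a$, and $e_a$ is the residual sum of squares. The map $W\mapsto\Xi(W)$ is linear, and
\begin{equation}\label{eq:basic}
\Xi_su_s=w_s,\qquad\max_x|\Xi_x|\lesssim\max_s|w_s|,\qquad\D(\Xi)\le\frac2\sigma\cE .
\end{equation}
The last bound follows from~\eqref{eq:chernoff}, applied to the real and imaginary parts of each row of $\Xi$, by comparing
\begin{align*}
\cE&=\sum_sn_s|w_s-[\Xi]_su_s|^2+\sum_{s,a}n(s,a)|(\Xi_a-[\Xi]_s)u_s|^2,\\
\D(\Xi)&=\sum_sn_s|w_s-[\Xi]_su_s|^2/|u_s|^2+\sum_s\D_s(\Xi).
\end{align*}
Orthogonality of least-squares residuals, followed by robustness, gives
\begin{equation}\label{eq:lev}
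e_a+\frac\sigma2n_a|\Xi_a-[\Xi]_a|^2\le\sum_sn(s,a)|w_s-[\Xi]_au_s|^2\le\D_a(\Xi)\lesssim\eps\,\cE .
\end{equation}
Call $W\in\CC^{S\times d}$ \emph{bounded} if $\max_s|w_s|\le4$. For such $W$ we have $e_a\le16n_a$ and $\max_x|\Xi_x|\le L$, for a fixed $L$ with $1\le L\lesssim1$.

\paragraph{Step 2: compression.}
Put $\kappa=\eps^{1/4}$ and $\eta=\eps^{1/16}$. We claim that for each integer $m\ge1$ there is a set $\cN_m$ of fields bounded by $L$, depending only on $n$ and $U$, with
\begin{equation}\label{eq:net}
\log|\cN_m|\lesssim\eps^{1/10}m
\end{equation}
and the following property. \emph{Suppose $W$ is bounded, $\tau>0$, $\cE(W)\le m\tau$, and $J=\{a:e_a(W)>\tau/2\}$ is nonempty. Then some $\Xi^0\in\cN_m$ satisfies $|\Xi_a^0-\Xi_a(W)|\le5\eta$ for all $a\in J$.}

Fix such $W$ and $\tau$. Then $|J|\le2m$, and $n_a\ge\tau/32$ on $J$. Also $1\lesssim\eps m$ by~\eqref{eq:lev}.

\emph{Choice of anchors.} Fix a state $o$. For $T\subseteq J$ and $a\notin T$, let
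\[
R_T(a)=\max\{\psi_a^2:\ \D(\psi)\le1,\ \psi=0\text{ on }T\cup\{o\}\}.
\]
Let $g$ be the inverse of the Laplacian of the network with row and column $o$ removed. By the Schur complement formula, $R_T(a)=\det g_{T\cup\{a\}}/\det g_T$, where subscripts denote principal submatrices. Choose $T\subseteq J$ to maximize $\det g_T/\prod_{a\in T}(1/n_a+\kappa/\tau)$. Then
\begin{equation}\label{eq:anchors}
R_{T\setminus\{a\}}(a)\ge\frac1{n_a}+\frac\kappa\tau\quad(a\in T),\qquad
R_T(a)\le\frac1{n_a}+\frac\kappa\tau\quad(a\in J\setminus T).
\end{equation}

\emph{There are few anchors.} For $a\in T$, let $\chi^a$ equal $1$ at $a$, vanish on the rest of $T\cup\{o\}$, and be harmonic elsewhere. By the maximum principle, $\chi^a\ge0$ and $\sum_a\chi^a\le1$. With $\theta_a=[\chi^a]_a$, we have $\D(\chi^a)=1/R_{T\setminus\{a\}}(a)=n_a(1-\theta_a)$. So~\eqref{eq:anchors} gives $\D(\chi^a)\le\tau/\kappa$ and $\theta_a\ge\kappa/33$.

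Let $\chi^aW$ have rows $\chi_s^aw_s^\top$. Since $\sqrt{e_a(\cdot)}$ is a seminorm, \eqref{eq:lev} and robustness give
\[
\theta_a^2\,e_a(W)\le2e_a(\chi^aW)+32\D_a(\chi^a)\lesssim\eps\big(\cE(\chi^aW)+\D(\chi^a)\big).
\]
Using $\chi_b^a\,\Xi_b(W)$ as a trial coefficient at each action $b$ gives
\[
\cE(\chi^aW)\le2\sum_b(\chi_b^a)^2e_b(W)+32\D(\chi^a).
\]
Summing over $a\in T$, we get $|T|\kappa^2\tau\lesssim\eps(m\tau+|T|\tau/\kappa)\lesssim\eps m\tau/\kappa$. Hence $|T|\lesssim\eps^{1/4}m$.

\emph{The anchors control $J$.} Let $a\in J\setminus T$, and work in the Hilbert space of real functions vanishing on $T\cup\{o\}$, with squared norm $\D$. Let $\gamma$ represent evaluation at $a$, so that $\D(\gamma)=R_T(a)$. The indicator $\mathbf 1_a$ represents $\psi\mapsto n_a(\psi_a-[\psi]_a)$. Therefore $\psi\mapsto[\psi]_a$ has squared norm
\[
\D(\gamma-\mathbf 1_a/n_a)=R_T(a)-1/n_a\le\kappa/\tau .
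\]
For a general $\psi$, subtract the harmonic extension of its values on $T\cup\{o\}$. This does not increase $\D$, and the extension is pointwise a convex combination of those values. Apply this to the entries of $\Xi(W')$, and use~\eqref{eq:lev} to pass from $[\Xi]_a$ to $\Xi_a$. We obtain, for every $W'$ and every $a\in J$,
\begin{equation}\label{eq:control}
|\Xi_a(W')|\le\max_{x\in T\cup\{o\}}|\Xi_x(W')|+\Lambda^C\sqrt{\kappa\,\cE(W')/\tau}.
\end{equation}

\emph{The description.} We now use a sample compression argument~\cite{littlestone}. Fix an $\eta$-net, of size at most $(3L/\eta)^{2d^2}$, of the ball of radius $L$ in $\CC^{d\times d}$. A \emph{list} $I$ consists of vertices $x$, each labeled by a net point $z_x$. Let $W_I$ be a fixed minimizer of $\cE$ on the convex set
\[
\{W':|\Xi_x(W')-z_x|\le\eta\text{ for all }x\in I\}.
\]
By~\eqref{eq:basic}, a minimizer exists when $I$ and this set are nonempty.

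Start with the list $T\cup\{o\}$, and always label $x$ by a net point within $\eta$ of $\Xi_x(W)$. Then $W$ is feasible, so $\cE(W_I)\le m\tau$. While some $a\in J$ has $|\Xi_a(W_I-W)|>5\eta$, add it to form a list $I'$. The field $\Xi(W_{I'}-W_I)$ has norm more than $3\eta$ at $a$ and at most $2\eta$ on $T\cup\{o\}$. By the optimality of $W_I$ and by~\eqref{eq:control},
\[
\cE(W_{I'})-\cE(W_I)\ge\cE(W_{I'}-W_I)\gtrsim\eta^2\tau/\kappa .
\]
So the process stops with a list of length at most $\Lambda^C\eps^{1/8}m$. Let $\cN_m$ consist of the fields $\Xi(W_I)$ for all lists of at most this length, projected pointwise onto the ball of radius $L$. Counting lists gives $\log|\cN_m|\lesssim\eps^{1/8}m\log(1/\eps)$, which implies~\eqref{eq:net}.

\paragraph{Step 3: a uniform lower bound.}
We show that with high probability over $V$, for all bounded $W$ and all $q_a\in\CC^d$ with $|q_a|\le2$,
\begin{equation}\label{eq:core}
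\cE(W)\lesssim\sum_a\Big(q_a^\top G_a\bar q_a+e_a\,|\Xi_a^\top q_a-v_a|^2\Big).
\end{equation}
For $G\succeq0$, $|\Xi|\le L$ and $|v|\le1$, define
\[
F(G,\Xi,v)=\min\{1,(2\tr G-1)_+\}\cdot\min_{|q|\le2}\big(q^\top G\bar q+|\Xi^\top q-v|^2\big).
\]
This function takes values in $[0,1]$, vanishes when $\tr G\le1/2$, and is Lipschitz in $(G,\Xi)$ with constant $\lesssim1$. Moreover,
\begin{equation}\label{eq:mean}
\tr G\ge1\quad\Longrightarrow\quad\E F(G,\Xi,v_a)\ge\sigma/(4L^2).
\end{equation}
To see this, let $q=q(v_a)$ be a minimizer, and suppose the mean is at most $\sigma/4$. The triangle inequality in $L^2$ gives $\E|z^\top\Xi^\top q|^2\ge\sigma|z|^2/4$ for all $z\in\CC^d$. So the square matrix $\Xi$ is invertible, and $\E|y^\top q|^2\ge\sigma|y|^2/(4L^2)$ for all $y$. Hence $\E\,q^\top G\bar q\ge\sigma\tr G/(4L^2)$.

For $\Xi^0\in\cN_m$, let
\[
Z(m,\Xi^0)=\sup_{W':\,\cE(W')\le m}\ \sum_a\Big(\E F(G_a(W'),\Xi_a^0,v_a)-F(G_a(W'),\Xi_a^0,v_a)\Big).
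\]
Let $\Pi_a$ be the real $S\times S$ matrix of the quadratic form $e_a$ on single columns, and let $\Pi=\sum_a\Pi_a$. If $W'$ has columns $w^i$, then $G_a(W')_{ij}=(w^i)^\top\Pi_a\bar w^j$. On the range of $\Pi$, the matrices $X_a=\Pi^{-1/2}\Pi_a\Pi^{-1/2}$ sum to $I$, and $\|X_a\|\lesssim\eps$ by~\eqref{eq:lev}. Symmetrization, (T3) applied to the real and imaginary parts of the entries of $G_a$, and (T2) give
\[
\E Z\lesssim m\,\E\Big\|\sum_a\varsigma_aX_a\Big\|\lesssim\sqrt\eps\,m .
\]
For each $W'$ at most $2m$ summands are nonzero, so (T4) applies with $\ell^2=2m$. Take a union bound over $\Xi^0\in\cN_m$ and over the integers $m\le2N^2$ that satisfy the bound $1\lesssim\eps m$ of Step 2. By~\eqref{eq:net}, with high probability all of these have $Z(m,\Xi^0)\lesssim\eps^{1/20}m$.

Now let $W$ be bounded with $\cE>0$. Sorting the $e_a$ in decreasing order shows that there is $\tau\in(0,\cE]$ with
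\[
\tau\,|\{a:e_a\ge\tau\}|\ge\cE/(1+\log A).
\]
Let $m=\lceil\cE/\tau\rceil\le2N^2$, and take $\Xi^0$ from Step 2. Apply the bound on $Z$ at $W'=W/\sqrt\tau$, then~\eqref{eq:mean} and the Lipschitz property. This gives
\[
\sum_aF(G_a/\tau,\Xi_a,v_a)\ge\frac\sigma{4L^2}\cdot\frac m{2(1+\log A)}-\Lambda^C(\eps^{1/20}+\eta)m\gtrsim m .
\]
The right side of~\eqref{eq:core} is at least $\tau/2$ times the left side here. This proves~\eqref{eq:core}.

\paragraph{Step 4: conclusion.}
Let $(\widetilde U,\widetilde V)$ be near and $(U',V')$ admissible. By~\eqref{eq:basic}, the linear map $W\mapsto(\Xi_s(W)\tilde u_s)_s$ differs from the identity by an operator of norm at most $1/2$, for the maximum row norm. So there is a bounded $W$ with $\Xi_s(W)\tilde u_s=u_s'$ for all $s$. Write $\Xi=\Xi(W)$, $l_a=\Xi_a^\top v_a'-\tilde v_a$ and $E=U'V'^\top-\widetilde U\widetilde V^\top$. Then
\[
E(s,a)=v_a'^\top(\Xi_s-\Xi_a)\tilde u_s+l_a^\top\tilde u_s .
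\]
Let $E^0$ be the same expression with $u_s$ in place of $\tilde u_s$. By orthogonality of residuals,
\[
\|E^0\|_n^2\ge\sum_a\Big(v_a'^\top G_a\bar v_a'+\frac\sigma2n_a|l_a|^2\Big).
\]
Since $e_a|\Xi_a^\top v_a'-v_a|^2\le32n_a|l_a|^2+2\eps^2e_a$, inequality~\eqref{eq:core} gives $\cE\lesssim\|E^0\|_n^2+\eps^2\cE$. Hence $\cE\lesssim\|E^0\|_n^2$. The quantity $\mathcal H=\D(\Xi)+\sum_an_a|l_a|^2$ therefore satisfies
\[
\mathcal H\lesssim\|E^0\|_n^2\lesssim\|E\|_n^2+\eps^2\mathcal H,
\]
and so $\mathcal H\lesssim\|E\|_n^2$. Replacing $\Xi_a$ by $\Xi_a-\bar v_a'l_a^\top/|v_a'|^2$ proves (a). The hypotheses are symmetric in states and actions, so the exchanged statement and the bound on $\Sigma_s$ also hold.

For (b), apply (a) to $(\widetilde U+y\dot U,\widetilde V+y\dot V)$ for small $y>0$, and put $\Gamma^y=(\Xi-I)/y$. Then $\Gamma_s^y\tilde u_s=\dot u_s$ and $(\Gamma_a^y)^\top(\tilde v_a+y\dot v_a)=-\dot v_a$. The fields $\Gamma^y$ stay bounded as $y\to0$, because $\D(\Gamma^y)$ does and the $\tilde u_s$ span $\CC^d$. Any limit point has the three required properties. Among the fields satisfying the two linear constraints, the one of least $\D$ is unique and is linear in $(\dot U,\dot V)$. \qed

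\subsection{Proof of Theorem~\ref{thm:entry}}\label{app:entry}

Fix $U,V$ for which Lemma~\ref{lem:rigid} holds. Applying~\eqref{eq:cert} row by row shows that a certified pair satisfies, for all fields $\Phi,\Psi$,
\begin{equation}\label{eq:certm}
\Big|\sum_{s,a}\Omega(s,a)(\Phi_s\hu_s)^\top(\Psi_a\hv_a)\Big|\le\eps\sqrt{\D(\Phi)\D(\Psi)} .
\end{equation}

\paragraph{Step 1: uniqueness.}
Let $(\widetilde U,\widetilde V)$ and $(U',V')$ be certified for the same $Y$, with residual matrices $\widetilde\Omega$ and $\Omega'$, and suppose the first pair is near. Put $E=U'V'^\top-\widetilde U\widetilde V^\top$, so that $\widetilde\Omega-\Omega'=nE$ entrywise. Lemma~\ref{lem:rigid}(a) gives a field $\Xi$ as stated there, and a field $\Theta$ with $v_a'=\Theta_a\tilde v_a$ and $\tilde u_s=\Theta_s^\top u_s'$. Both have $\D\lesssim\|E\|_n^2$.

We have $E(s,a)=v_a'^\top\nabla\Xi\,\tilde u_s$. Define $Z'(s,a)=v_a'^\top\nabla\bar\Xi\,\tilde u_s$. The factors have imaginary parts at most $\eps$, so $\|Z'-\bar E\|_n\le8\eps\sqrt{\D(\Xi)}$. By~\eqref{eq:normal},
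\[
\sum\widetilde\Omega Z'=\sum\widetilde\Omega\,(\bar\Xi_s\tilde u_s)^\top(\Theta_a\tilde v_a),\qquad
\sum\Omega'Z'=-\sum\Omega'\,(\Theta_s^\top u_s')^\top(\bar\Xi_a^\top v_a').
\]
Now~\eqref{eq:certm} gives $|\langle E,Z'\rangle_n|\lesssim\eps\|E\|_n^2$. Hence $\|E\|_n^2\lesssim\eps\|E\|_n^2$, and so $\|E\|_n=0$. Thus $\Xi$ is constant, and it is invertible because the $\tilde v_a$ span $\CC^d$. The two pairs give the same matrix and the same weights. It remains to construct one near certified pair satisfying~\eqref{eq:entry} and~\eqref{eq:feature}.

\paragraph{Step 2: dependence on the data.}
We regard $Y$ as a function on the edges of the network. Fix an action $a_0$, and let $\mathcal L$ be the affine space of pairs with $\Xi_{a_0}(\hU)=I$, where $\Xi_{a_0}$ is the linear map of Step 1 of the previous subsection. It contains $(U,V)$. Call a triple $(Y,\hU,\hV)$ \emph{good} if the pair lies in $\mathcal L$, solves~\eqref{eq:normal}, and satisfies
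\begin{equation}\label{eq:good}
\max_s|\hu_s-u_s|\le\eps,\quad\max_a|\hv_a-v_a|\le\eps,\quad\|B\|\le\eps,\quad\max_{\text{edges}}|Y-M|\le10\Lambda .
\end{equation}
Here $B$ is written as a matrix in a fixed $\D$-orthonormal basis of the functions that vanish at $a_0$. Under~\eqref{eq:normal}, $B$ is unchanged by adding constants to $\phi$ or $\psi$, so $\|B\|\le\eps$ is equivalent to~\eqref{eq:cert}. Good triples form a compact set, and their pairs are near and certified.

Equations~\eqref{eq:normal} say that the pair is a critical point of the polynomial $\frac12\langle Y-\hU\hV^\top,Y-\hU\hV^\top\rangle_n$. This polynomial is invariant under a change of basis. At each point of $\mathcal L$, the corresponding directions $(G\hu_s,-G^\top\hv_a)$, for $G\in\CC^{d\times d}$, are complementary to $\mathcal L$. So it suffices to be critical within $\mathcal L$.

Consider two directions $(\dot U,\dot V)$ and $(\dot U',\dot V')$ at a good triple, and let $Z$ and $Z'$ be the resulting derivatives of $\hU\hV^\top$. The Hessian is
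\[
\mathsf H=\langle Z,Z'\rangle_n-\sum_{s,a}\Omega(s,a)\big(\dot u_s^\top\dot v_a'+\dot u_s'^\top\dot v_a\big).
\]
By~\eqref{eq:normal}, it vanishes if either direction is a change of basis. Represent the first direction by the field $\Gamma$ of Lemma~\ref{lem:rigid}(b), so that $Z(s,a)=\hv_a^\top\nabla\Gamma\,\hu_s$ at every entry. Take as second direction $(\bar\Gamma_s\hu_s,-\bar\Gamma_a^\top\hv_a)$. Then $\|Z'-\bar Z\|_n\le8\eps\sqrt{\D(\Gamma)}$, and by~\eqref{eq:certm} the sum involving $\Omega$ is at most $2\eps\D(\Gamma)$ in absolute value. Hence
\begin{equation}\label{eq:hess}
|\mathsf H|\ge\tfrac12\|Z\|_n^2,\qquad\|Z'\|_n\le2\|Z\|_n .
\end{equation}
If the first direction is parallel to $\mathcal L$, then
\[
0=\Xi_{a_0}(\dot U)=\Gamma_{a_0}+\Xi_{a_0}\big(((\Gamma_s-\Gamma_{a_0})\hu_s)_s\big),
\]
and therefore $\max_x|\Gamma_x|^2\lesssim\Rm\D(\Gamma)$. With~\eqref{eq:hess}, this shows that the Hessian is nondegenerate on $\mathcal L$. By the implicit function theorem, around each good triple the solution of~\eqref{eq:normal} in $\mathcal L$ is a holomorphic function of $Y$.

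Let $Z(h)$ and $\Gamma(h)$ describe its derivative when $Y$ moves in direction $h$. Both are linear in $h$. Differentiating the normal equations gives $\mathsf H=\langle h,Z'\rangle_n$ for every second direction. So~\eqref{eq:hess} yields
\begin{equation}\label{eq:der}
\|Z(h)\|_n\le4\|h\|_n,\qquad\D(\Gamma(h))\lesssim\|h\|_n^2,\qquad\max_x|\Gamma_x(h)|^2\lesssim\Rm\|h\|_n^2 .
\end{equation}
Let $h^k$ be the indicators of the edges, normalized so that $\|h^k\|_n=1$. Write $\partial_k$ for the derivative along $h^k$, and put $Z^k=Z(h^k)$ and $\Gamma^k=\Gamma(h^k)$. Every linear functional $\ell$ has $\sum_k|\ell(h^k)|^2=\sup_{\|h\|_n\le1}|\ell(h)|^2$. Applying this coordinatewise to~\eqref{eq:der} gives
\begin{equation}\label{eq:qv1}
\sum_k|\Gamma_x^k|^2,\ \sum_k|\partial_k\hu_s|^2,\ \sum_k|\partial_k\hv_a|^2\lesssim\Rm,\qquad\sum_k|\partial_k(\hu_s^\top\hv_a)|^2\lesssim R(s,a).
\end{equation}

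The matrix inverted in~\eqref{eq:weights} is within $3\eps$ of $\Sigma_s$. Hence $|c_{sa}(b)|\lesssim p(b|s)$, and $\Delta_{sa}=\sum_bc_{sa}(b)v_b-v_a$ is holomorphic in $\hV$. It vanishes at $\hV=V$ and is invariant under a change of basis. We may therefore compute its derivative with $\dot v_b=(\Gamma_s-\Gamma_b)^\top\hv_b$. The derivative has norm
\[
\lesssim|\Gamma_s-\Gamma_a|+\sum_bp(b|s)|\Gamma_s-\Gamma_b|\le\big(\sqrt{R(s,a)}+n_s^{-1/2}\big)\sqrt{\D(\Gamma)} .
\]
Since $1/n_s\le R(s,a)$, we get
\begin{equation}\label{eq:qv2}
\sum_k|\partial_k\Delta_{sa}|^2\lesssim R(s,a).
\end{equation}

\paragraph{Step 3: the certificate controls its own derivative.}
We show that at every good triple,
\begin{equation}\label{eq:qv3}
\Big\|\sum_k(\partial_kB)(\partial_kB)^*\Big\|\lesssim\Rm,\qquad\Big\|\sum_k(\partial_kB)^*(\partial_kB)\Big\|\lesssim\Rm .
\end{equation}
Let $\phi$ and $\psi^k$ vanish at $a_0$, with $\D(\phi)\le1$ and $\sum_k\D(\psi^k)\le1$. By duality, one of the two bounds is the statement that $|\sum_k\partial_kB(\phi,\psi^k)|\lesssim\sqrt{\Rm}$ for all such functions.

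First let $\mathcal T$ be any linear operator on edge functions, with norm $\|\mathcal T\|$ relative to $\|\cdot\|_n$. A function $\psi$ vanishing at $a_0$ has $|\psi_a|^2\le\Rm\D(\psi)$. So, writing $e=(s,a)$ and $e'$ for edges,
\begin{align}
\sum_en(e)\Big|\sum_k(\mathcal Th^k)(e)\,\psi_a^k\Big|^2
&\le\Rm\sum_{e,e'}n(e)n(e')\Big|\sum_k(\mathcal Th^k)(e)\,\nabla\psi^k(e')\Big|^2\notag\\
&\le\Rm\|\mathcal T\|^2\sum_{e'}n(e')\sum_k|\nabla\psi^k(e')|^2\le\Rm\|\mathcal T\|^2.\label{eq:prod}
\end{align}
By~\eqref{eq:der}, the operators $h\mapsto h-Z(h)$ and $h\mapsto\nabla\Gamma_{ij}(h)$ have norm $\lesssim1$. The product rule reads $\nabla(\Gamma_{ij}^k\psi^k)=(\Gamma_s^k)_{ij}\nabla\psi^k+(\nabla\Gamma_{ij}^k)\psi_a^k$. Using~\eqref{eq:qv1} for the first term and~\eqref{eq:prod} for the second, we get
\begin{equation}\label{eq:prod2}
\D\Big(\sum_k\Gamma_{ij}^k\psi^k\Big)\lesssim\Rm\qquad\text{for all }i,j\le d .
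\end{equation}

Since $\hU^\top\Omega=0$ identically in $Y$, we may write
\[
B(\phi,\psi)=\sum_{s,a}\Omega(s,a)(\nabla\phi^\top\hu_s)(\psi_a^\top\hv_a)
\]
before differentiating. We have $\partial_k\Omega=n(h^k-Z^k)$, $\partial_k\hu_s=(\nabla\Gamma^k+\Gamma_a^k)\hu_s$ and $\partial_k\hv_a=-(\Gamma_a^k)^\top\hv_a$. With $\mathbf e_j$ the standard basis of $\CC^d$, this gives
\begin{align*}
\sum_k\partial_kB(\phi,\psi^k)
={}&\sum_{s,a}n\,(\nabla\phi^\top\hu_s)\,\hv_a^\top\sum_k(h^k-Z^k)\psi_a^k
+\sum_{i,j}\sum_{s,a}\Omega\,(\nabla\phi_i)\,\hu_{s,j}\,\hv_a^\top\sum_k(\nabla\Gamma_{ij}^k)\psi_a^k\\
&+\sum_{i,j}B\Big(\phi_i\mathbf e_j,\sum_k\Gamma_{ij}^k\psi^k\Big)-B\Big(\phi,\sum_k\Gamma^k\psi^k\Big).
\end{align*}
By~\eqref{eq:good}, $|\Omega|\lesssim n$ entrywise. So the first two terms are $\lesssim\sqrt{\Rm}$ by Cauchy--Schwarz and~\eqref{eq:prod}. The last two are $\lesssim\sqrt{\Rm}$ by~\eqref{eq:cert} and~\eqref{eq:prod2}. The other bound in~\eqref{eq:qv3} follows by exchanging states and actions and using $\Omega\hV=0$.

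\paragraph{Step 4: turning on the noise.}
Let $Y(t)=M+\nu\sum_kh^k\zeta^k(t)$ for $t\in[0,1]$, with $\zeta^k$ as in (T5). Because of the added imaginary noise, $Y(1)$ has the law of $Y$. At time $0$ the triple $(M,U,V)$ is good, with strict inequalities in~\eqref{eq:good}.

By compactness, the holomorphic solutions of Step 2 exist on balls of a common radius around all good triples. Patching them together extends $(U,V)$ to a continuous adapted path of good triples over $Y(t)$. We stop the path at time $1$, or earlier if an inequality in~\eqref{eq:good} becomes an equality.

For a holomorphic function $f$, It\^o's formula has no second-order term, so $df(Y)=\nu\sum_k\partial_kf\,d\zeta^k$. Hence the stopped processes
\[
\hu_s-u_s,\qquad\hv_a-v_a,\qquad B,\qquad\hu_s^\top\hv_a-M(s,a),\qquad\Delta_{sa}
\]
are martingales started at $0$. Apply (T5) to $B$ and to each coordinate of the other processes, using~\eqref{eq:qv1}, \eqref{eq:qv2} and~\eqref{eq:qv3}. With probability at least $1-\delta$, the first three have norm $\lesssim\nu\sqrt{\Rm}$ throughout, and the last two have norm $\lesssim\nu\sqrt{R(s,a)}$.

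For $C_1$ large, the first of these bounds is less than $\eps$. Also $|Y(t)-M|<10\Lambda$ throughout with high probability, since $\nu\le1$ and $n\ge1$ on edges. On these events the path does not stop early. Its endpoint is a near certified pair satisfying~\eqref{eq:entry} and~\eqref{eq:feature}. Step 1 completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:eval} and~\ref{thm:opt}}\label{app:rl}

Fix $t$ and condition on the factors of the earlier steps, which determine $\rho=\rho_t$. Suppose $\rho$ satisfies~\eqref{eq:conn}. The counts $n$ come from $K'=\lfloor K/H\rfloor$ independent draws from $\rho$, and they are independent of the factors at step $t$.

We first transfer robustness from $\rho$ to $n$, following the sampling argument of~\cite{spielman}. Superscripts indicate the network. One sample contributes at most $\Rm^\rho\D^\rho(\phi)$ to $\D^n(\phi)$. It contributes at most the same amount to $\sum_yn(x,y)|\phi_y-[\phi]_x^\rho|^2$, which dominates $\D_x^n(\phi)$ and has mean $K'\D_x^\rho(\phi)$. Also $\rho_x\ge1/\Rm^\rho$. So by (T1), with high probability, for all $x,y$,
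\[
\D^n\ge\tfrac12K'\D^\rho,\qquad\D_x^n\le\tfrac\eps2K'\D^\rho,\qquad n_x\ge\tfrac12K'\rho_x,\qquad n(x,y)\le\tfrac\eps2K'\rho_x .
\]
Thus $n$ is $\eps$-robust and $R^n\le2R^\rho/K'\le\Lambda^{-C_1}$. Theorem~\ref{thm:entry} applies.

Let $G_t=r_t+P_tf_{t+1}$, whose entries lie in $[0,H-t+1]$. By Assumption~\ref{a:rank}, $(P_tf_{t+1})(s,b)=z_s^\top v_b$ for some $z_s\in\R^d$. Since $\Sigma_s\succeq\sigma I/2$, we have $|z_s|^2\le2H^2/\sigma$. The error $(\widehat G_t-G_t)(s,a)$ is the real part of
\[
\big(\hu_s^\top\hv_a-r_t(s,a)\big)+z_s^\top\Delta_{sa}+\sum_bc_{sa}(b)\big(\hat f(s,b)-z_s^\top v_b\big).
\]
The first two terms are $\lesssim H\nu\sqrt{R^n(s,a)}$. For the third, condition on the MDP, the other batches, and everything used to compute the weights. It is then a sum of $n_s$ independent centered terms, each of size $\lesssim H/n_s$ by~\eqref{eq:feature}. Hoeffding's inequality shows that it is $\lesssim H/\sqrt{n_s}$. Therefore, with high probability, $|\widehat G_t-G_t|\le b_t$ for all $t$, and $\sum_t\E_{d_t^\pi}b_t\lesssim\Err(\pi)$ for all $\pi$.

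For evaluation, clipping does not increase the error. The telescoping identity
\[
\widehat J-J^{\pi^\theta}=\sum_t\E_{d_t^{\pi^\theta}}[\widehat Q_t-G_t],
\]
also used in~\cite{xi}, proves Theorem~\ref{thm:eval}.

For optimization, we have $0\le G_t-\widehat Q_t\le2b_t$. The same telescoping, with $f_t(s)\ge\widehat Q_t(s,a)$, gives for every $\pi$
\[
J^\pi-\E_{\mu_1}f_1\le\sum_t\E_{d_t^\pi}[G_t-\widehat Q_t],
\]
with equality for $\pi=\hat\pi$. Hence $J^{\hat\pi}\ge\E_{\mu_1}f_1\ge J^\pi-2\sum_t\E_{d_t^\pi}b_t$. The sample bound in Theorem~\ref{thm:opt} follows from $\Err(\pi)\le2(H^5\max_{t,x,y}R_t(x,y)/K)^{1/2}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:random} and~\ref{cor:band}}\label{app:ex}

Changing the conductances by bounded factors changes resistances and the robustness parameter by bounded factors. So we may give every edge conductance $1$, and multiply resistances by $\Theta(Sm)$ at the end.

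For Corollary~\ref{cor:random}, the forms $\D_s$ are independent projections. By (T1), with high probability all degrees lie in $[m/2,2m]$ and $\sum_s\D_s(\phi)\ge\frac m4\sum_a|\phi_a-\phi_*|^2$, where $\phi_*$ is the average of $\phi$ over actions. Also,
\[
m\sum_s|\phi_s-\phi_*|^2\le2\D(\phi)+4m\sum_a|\phi_a-\phi_*|^2 .
\]
Hence $\sum_x|\phi_x-\phi_*|^2=O(\D(\phi)/m)$. So the network is $O(1/m)$-robust and all its resistances are $O(1/m)$.

For Corollary~\ref{cor:band}, the states and actions in an arc of length $m$ form a complete bipartite graph. On it, $\sum_y|\phi_y-\phi_*|^2=O(\D(\phi)/m)$ for a suitable constant $\phi_*$. The neighbors of any vertex are covered by $O(1)$ such arcs, with consecutive arcs overlapping in $\Omega(m)$ vertices. This gives $\D_x=O(\D/m)$.

A uniform flow from $s$ to $a$ through $O(1+\operatorname{dist}(s,a)/m)$ such complete bipartite graphs has energy $O(1/m+\operatorname{dist}(s,a)/m^3)$. This bounds $R(s,a)$ from above. The test functions $\mathbf 1_s$ and $\min\{\operatorname{dist}(s,\cdot),\operatorname{dist}(s,a)\}$ give the matching lower bound. \qed

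\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Given vertices $x\ne y$, let $\phi$ be the voltage with $\phi_x=0$ and $\phi_y=1$. It takes values in $[0,1]$ and has $\D(\phi)=1/R(x,y)$. Put
\[
\lambda=\tfrac1{10}\min\{1,\nu\sqrt{R(x,y)/K}\},\qquad r^\pm(s,a)=e^{\pm\lambda(\phi_a-\phi_s)}r(s,a).
\]
Then $|r^+-r^-|\le2\lambda|\nabla\phi|$. The Kullback--Leibler divergence between the two data distributions is at most $2K\lambda^2\D(\phi)/\nu^2\le1/50$, so their total variation distance is at most $1/10$. For $(x,y)=(s,a)$, the two values of the entry differ by at least $2\lambda r(s,a)$. Le Cam's two-point bound proves (a).

For (b), give each action an independent uniform type $i(a)\in[d]$, and let $v_a=\mathbf e_{i(a)}/2$. Let the coordinates of the $u_s$ be independent and uniform on $\{r_*,2r_*\}$, where $r_*=1/(4\sqrt d)$. All rewards then lie in $\{r_*/2,r_*\}$. Assumption~\ref{a:random} holds with $\sigma=1/(100d)$, and it continues to hold after coordinates are multiplied by numbers in $[e^{-0.1},e^{0.1}]$. It suffices to obtain each of the two terms separately.

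For the first term, let $x,y$ be actions attaining $R_\cA$, and consider $r^\pm$. Each state $s$ has $r(s,x)=r(s,y)=r_*$ with probability at least $1/4$. At such a state, action $a$ loses at least $e^{-\lambda}r_*\lambda(1-\phi_a)$ against $y$ under $r^+$. It loses at least $e^{-\lambda}r_*\lambda\phi_a$ against $x$ under $r^-$. These losses sum to at least $r_*\lambda/2$. The two-point bound, applied conditionally on $r$, gives expected suboptimality $\Omega(r_*\lambda)$ under one of the two distributions.

For the second term, multiply the first coordinate of each $u_s$ by $e^{\pm\lambda_s}$, with independent uniform signs and $\lambda_s=\frac1{10}\min\{1,\nu/\sqrt{K\mu_1(s)}\}$. Since $A\ge2d$, types $1$ and $2$ both occur with probability at least $1/2$. Independently, with probability $1/4$, the first two coordinates of $u_s$ both equal $2r_*$ before the multiplication. In that case the losses of any action at $s$ under the two signs sum to at least $r_*\lambda_s/2$. Flipping this one sign changes the law of the data by at most $1/10$ in total variation. So the expected loss at $s$ is $\Omega(r_*\lambda_s)$. Averaging over $s\sim\mu_1$ finishes the proof. \qed

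\end{document}
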